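# Best-Arm Identification with Multiple Optima in Combinatorial Bandits: Finding One Is as Hard as Counting Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several arms are tied for best, exact identification under fixed confidence needs side information, such as the number $M$ of optimal arms. We determine what this information is worth in combinatorial bandits, where the actions form a subset of $\{0,1\}^d$ and $M$ may be exponential in $d$. Statistically, it suffices to know $M$ within any factor smaller than $1+1/d$, and this threshold is sharp. Computationally, ties change the problem. With a unique optimum, a linear optimization oracle gives a polynomial-time strategy. With a superpolynomial number $M=2^{o(d)}$ of optima, $M^{1-o(1)}$ oracle calls are necessary, almost as many as it takes to list them all. There is also a class with polynomial-time optimization on which identification is NP-hard. Finally, for the classical combinatorial polytopes, with $M$ given to inverse-polynomial relative accuracy, we prove that polynomial-time identification is possible if and only if the optimal actions can be counted approximately in polynomial time.

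**Index Terms.** Multi-armed bandits, best-arm identification, combinatorial bandits, approximate counting.

## I. Introduction

In a stochastic bandit problem, a learner samples unknown distributions one at a time. In best-arm identification (BAI) under fixed confidence, the learner also decides when to stop, and must then name an optimal arm with error probability at most $\delta$.

Ties obstruct this task. No finite sample distinguishes equal means from nearly equal ones, so a strategy that is reliable on all instances is unlikely to stop at a tie [4]. Truong [1] studied the model in which the number $M$ of optimal arms is known, and gave a Track-and-Stop strategy for unstructured arms. He named combinatorial and contextual bandits as the next cases to understand.

### A. Motivation

Ties multiply in combinatorial problems. A route with two equally good options at each of $n$ junctions belongs to a family of $2^n$ optimal routes. The stopping statistic of [1] ranges over sets of $M$ arms, so it cannot be used at this scale.

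The learner only has to return one optimum, and with a unique optimum this can be done efficiently whenever linear optimization over the actions is efficient [5]. We ask whether the same principle holds with multiple optima. It does not. An optimization routine finds a good candidate, but to decide when to stop the learner must count.

### B. Related Work

Garivier and Kaufmann [2] determined the asymptotic sample complexity of BAI with a unique best arm. Degenne and Koolen [3] extended the theory to problems with several correct answers. Their strategy ranges over all answers, of which there are exponentially many here. Unstructured bandits with many optimal or good arms are studied under other criteria in [8]–[10].

Efficient combinatorial pure exploration was developed by Chen et al. [5], Chen et al. [6] and Tzeng et al. [7], among others. The last work attains asymptotic optimality in polynomial time using a linear optimization oracle. These guarantees for exact identification assume a unique optimal action.

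Jerrum, Valiant and Vazirani [11] related approximate counting to sampling. Approximate counting is possible for bipartite perfect matchings [12] and matroid bases [13]. For down-sets of a partial order it is equivalent to #BIS, the problem of counting independent sets in bipartite graphs, which is conjectured to be intractable [14]. Barvinok and Samorodnitsky [15] obtained coarse estimates of cardinality from an optimization oracle, and Guo and Jerrum [16] studied counting the vertices of integral polytopes. We know of no earlier link between these questions and fixed-confidence stopping.

Several of our tools have precedents. The threshold in Lemma 1 is the one known from robust subspace recovery [17], and greedy partition into independent sets is used in [18]. Lemma 2 iterates the standard level-one inequality [19]. The norm in Appendix A is familiar from Rademacher sums [20]. The use of list decoding to turn an oracle lower bound into NP-hardness is due to Dobzinski and Vondrák [21].

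### C. Contributions

- **Equivalence with Counting:** For regular classes of action sets, which include paths, matchings and down-sets, efficient identification from an approximately known $M$ is equivalent to approximate counting of optimal actions (Theorem 15).
- **Tight Oracle Complexity:** Even if $M$ is known exactly and samples are free, listing all optima is an essentially optimal use of an optimization oracle (Theorems 8 and 14).
- **NP-Hardness:** With $M$ known exactly, identification is NP-hard on a class where optimization takes polynomial time (Theorem 11).
- **Sharp Accuracy Threshold:** Knowing $M$ within a factor $1+\rho$ suffices for all action sets and all confidence levels if and only if $\rho<1/d$ (Theorems 7 and 14).

### D. Notations

We write $[n]=\{1,\dots,n\}$, $e_k$ for the $k$th unit vector, and $\operatorname{aff}$ and $\operatorname{conv}$ for affine and convex hulls. A *subcube* of $\{0,1\}^d$ is obtained by fixing some coordinates. A *halfspace* is a set $\{x\in\{0,1\}^d:w\cdot x>\beta\}$, and its *measure* is the fraction of the cube that it contains.

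An FPRAS for a quantity $f$ is a randomized algorithm that approximates $f$ within a factor $1+\varepsilon$ with probability at least $3/4$, in time polynomial in the input length and $1/\varepsilon$. Taking a median reduces the failure probability to $\eta$ at the cost of a factor $O(\ln(1/\eta))$.

## II. Zero–One Polytopes

For a nonempty $X\subseteq\{0,1\}^d$ and $c\in\mathbb R^d$, let
$$F(c)=\operatorname*{argmax}_{x\in X}\,c\cdot x .$$
These sets are the *faces* of $X$, and $X=F(0)$ is one of them. A *simplex* is an affinely independent set. We use three elementary facts.

- **(F1)** Every face $G$ satisfies $X\cap\operatorname{aff}G=G$.
- **(F2)** If a subcube $Q$ meets a face $G$, then $G\cap Q$ is a face.
- **(F3)** A product of faces is a face of the product. Every nonempty subset of a simplex is a face of it.

Given a list of points in $\mathbb R^d$, the procedure $\mathrm{Peel}$ repeatedly removes a maximal affinely independent sublist until nothing is left. It returns any point of the last sublist removed.

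**Lemma 1.** *If fewer than $N/(d+1)$ of the $N$ points in a list lie outside an affine subspace $V$, then $\mathrm{Peel}$ returns a point of $V$.*

*Proof.* At least $N/(d+1)$ sublists are removed, so one of them lies in $V$. By maximality, its affine hull contains every point that remained when it was removed. This includes the output. ∎

The next lemma says that a random subcube is not much more likely than a random point to meet a small halfspace.

**Lemma 2.** *Let $H\subseteq\{0,1\}^d$ be a halfspace of measure at most $\varepsilon\le1/2$. Let $Q$ be a uniformly random subcube of dimension $t\le d/2$. Then*
$$\mathbb P(Q\cap H\neq\emptyset)\le 2\varepsilon\exp\Big(2t\sqrt{\ln(1/\varepsilon)/d}\Big).$$

*Proof.* Consider a halfspace $H'\subseteq\{0,1\}^n$ of measure $p>0$, where $n\ge d/2$, and put $\chi_i=2x_i-1$. The two sections of $H'$ along coordinate $i$ are nested. Deleting this coordinate therefore projects $H'$ onto a halfspace of measure $p+|\mathbb E[\mathbf 1_{H'}\chi_i]|$.

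For any signs $s_i$, let $S=\sum_i s_i\chi_i$. For $u>0$, Jensen's inequality gives $e^{u\mathbb E[S\mid H']}\le e^{nu^2/2}/p$. Optimizing over $u$ and the signs yields
$$\sum_i|\mathbb E[\mathbf 1_{H'}\chi_i]|\le p\sqrt{2n\ln(1/p)} .$$
Deleting a uniformly random coordinate thus increases the measure, in expectation, by at most
$$2p\sqrt{\ln(1/p)/d}\le \alpha(p+\varepsilon),\qquad \alpha=2\sqrt{\ln(1/\varepsilon)/d}.$$
The last inequality is immediate for $p\ge\varepsilon$. For $p<\varepsilon$ it holds because $p\sqrt{\ln(1/p)}$ increases on $(0,1/2]$.

Now delete the $t$ free coordinates of $Q$ in random order, and let $p_j$ be the measure of the projection of $H$ after $j$ deletions. Then $\mathbb E[p_{j+1}+\varepsilon]\le(1+\alpha)\mathbb E[p_j+\varepsilon]$. Hence $\mathbb P(Q\cap H\ne\emptyset)=\mathbb E[p_t]\le2\varepsilon e^{\alpha t}$. ∎

The next two lemmas are proved in Appendices A and B.

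**Lemma 3.** *Let $b\ge4$ be a power of $4$. There are a set $A\subseteq\{\pm1\}^b$ with $|A|\le(2b^2)^{72}$ and subcubes $C_1,\dots,C_b\subseteq\{\pm1\}^b$ of dimension $\sqrt b$ with the following property. For every $w\in\mathbb R^b$, at most $b/4$ indices $j$ satisfy*
$$\max_{y\in C_j}w\cdot y>\max_{y\in A}w\cdot y .$$

**Lemma 4.** *Fix $k\ge1$ and let $m$ be sufficiently large. Let $Z$ be a product of $2m(2^k-1)$ simplices, each with $m+k$ points. There is a positive integer $z\le|Z|$, computable in time polynomial in $m$, such that for every $u\in[1,2]$ some face of $Z$ has cardinality in $[uz,\;uz\exp(k!\,m^{-k})]$.*

## III. Problem Setup

There are $d$ base arms with unknown means $\theta\in\mathbb R^d$. Each time the learner pulls a base arm $k$, it observes an independent $\mathcal N(\theta_k,1)$ variable. The actions form a set $X\subseteq\{0,1\}^d$, and action $x$ has value $\theta\cdot x$. The optimal actions are $F(\theta)$.

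The *gap* $\Delta$ is the smaller of $1$ and the difference between the two largest distinct values. We put $\Delta=1$ if all values are equal. The learner does not know $\Delta$.

The learner is given an integer $M\ge1$ and a tolerance $\rho\ge0$. A face $G$ is *admissible* if
$$M\le|G|\le(1+\rho)M,$$
and $\theta$ is admissible if $F(\theta)$ is. The Gaussian model of [1] is the case $X=\{e_1,\dots,e_d\}$ and $\rho=0$.

**Fixed-Confidence Guarantee.** A strategy is $\delta$-PAC if, for every admissible $\theta$, it halts almost surely and its output $\hat x$ satisfies $\mathbb P_\theta(\hat x\notin F(\theta))\le\delta$.

**Computational Complexity.** An *oracle strategy* knows $d$ and must be $\delta$-PAC for every $X\subseteq\{0,1\}^d$. Its only access to $X$ is an oracle that maps $w$ to the lexicographically first element of $F(w)$.

A *class* is a family of action sets with finite descriptions, such as the perfect matchings of a given graph. We write $\langle X\rangle\ge d$ for the description length. A strategy for a class is *efficient* if, on admissible instances, its expected running time is polynomial in $\langle X\rangle$, $1/\Delta$, $\ln(1/\delta)$ and $\ln(2+\|\theta\|_\infty)$. Observations are read digit by digit.

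**Definition 5.** A class is *regular* if it has the following properties.

- **(R1)** A linear function can be maximized over $X$ in polynomial time.
- **(R2)** The polytope $\operatorname{conv}X$ is defined by integer inequalities $a\cdot x\le\beta$ with $\|a\|_1\le W$, where $W\ge1$ is a fixed polynomial in $\langle X\rangle$. There may be exponentially many inequalities.
- **(R3)** The class contains all finite products of its members, with descriptions computable in polynomial time. For each $n\ge2$ it contains an $n$-point simplex, computable in time polynomial in $n$.

Paths in acyclic multigraphs, perfect matchings in bipartite or general multigraphs, bases of linear matroids and down-sets of partial orders form regular classes. For (R1) and (R2), see [22]. Products are series compositions or disjoint unions. Simplices come from parallel edges, rank-one matroids or chains.

## IV. General Lower Bounds

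All our lower bounds start from one observation.

**Lemma 6.** *Consider a $\delta$-PAC strategy and any $\theta$, admissible or not. If $G\subseteq F(\theta)$ is an admissible face, then*
$$\mathbb P_\theta(\text{the strategy halts and }\hat x\notin G)\le\delta .$$

*Proof.* Write $G=F(c)$. Then $F(\theta+\eta c)=G$ for all $\eta>0$. Under $\theta+\eta c$, the event of halting within $n$ samples with $\hat x\notin G$ has probability at most $\delta$. This event depends only on the internal randomness and the first $n$ rewards of each base arm. Their law is continuous in $\eta$ in total variation. Let $\eta\to0$, and then let $n\to\infty$. ∎

### A. Accuracy of the Side Information

**Theorem 7.** *Let $X=\{0,e_1,\dots,e_d\}$, $M=d$ and $\rho\ge1/d$. No strategy is $\delta$-PAC for $\delta<1/(d+1)$.*

*Proof.* For every $x\in X$, the set $X\setminus\{x\}$ is an admissible face. By Lemma 6, under $\theta=0$ the strategy halts with probability at most $(d+1)\delta<1$. But $\theta=0$ is admissible. ∎

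### B. Oracle Complexity

**Theorem 8.** *Let $\rho=0$, $\delta\le1/2$, $M\ge2d^2$ and $t=\lceil\log_2M\rceil\le d/2$. There is an admissible instance with $\Delta=1$ on which every oracle strategy makes, in expectation, at least*
$$\frac{M}{8d^2}\exp\Big(-\frac{2t^{3/2}}{\sqrt d}\Big)$$
*oracle calls. This holds however many samples it takes.*

**Remark 9.**

- Theorem 14 uses $O(dM)$ calls when $\Delta=1$. The two bounds agree up to a factor $O(d^3)$ if $t\le d^{1/3}$.
- The lower bound is $M^{1-o(1)}$ for every superpolynomial $M=2^{o(d)}$, and it is $2^{\Omega(d)}$ for $M=2^{\lfloor d/100\rfloor}$.
- The proof uses $\theta=0$ for convenience. Multiplying each action set by $\{0,1\}$, and giving the new base arm mean $1$, produces a hard instance in which half of the actions are suboptimal.
- One may read $X$ as a policy class with $d$ contexts and two actions. The oracle is then the usual cost-sensitive classification oracle, and the proof also applies to contextual feedback.

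*Proof of Theorem 8.* Put $\varepsilon=d^2/M$. The cube has at most $2^{d^2}$ halfspaces [23]. A uniformly random $M$-element subset misses a given set of measure at least $\varepsilon$ with probability at most $e^{-d^2}$. Hence there is a set $X_0$ with $|X_0|=M$ that meets every halfspace of measure at least $\varepsilon$. Run the strategy on the admissible instance $X_0$, $\theta=0$, and let $N$ be the number of calls.

Let $Q$ be a uniformly random subcube of dimension $t$, independent of this run. Form $X_Q$ by adding points of $Q$ to $X_0$, in lexicographic order, until $|X_Q\cap Q|=M$. By (F2), $X_Q\cap Q$ is an admissible face of $X_Q$. By Lemma 6, the run on $X_Q$ with $\theta=0$ halts with an output outside $Q$ with probability at most $\delta$.

Use the same rewards and internal randomness in both runs. For a query $w$ in the first run, let $H_w$ consist of the cube points that the oracle's ordering prefers to its answer in $X_0$. Lexicographic tie-breaking amounts to a small perturbation of $w$, so $H_w$ is a halfspace. It misses $X_0$, so its measure is below $\varepsilon$. Since $\ln(1/\varepsilon)\le t$, Lemma 2 shows that it meets $Q$ with probability at most
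$$h=\frac{2d^2}{M}\exp\big(2t^{3/2}/\sqrt d\big).$$

The two runs coincide unless some such $H_w$ meets $Q$. The output of the first run lies in $Q$ with probability at most $2^{t-d}\le1/4$. Therefore $\delta\ge1-h\,\mathbb E[N]-1/4$, and $\mathbb E[N]\ge1/(4h)$. ∎

### C. NP-Hardness

An efficient $0.1$-PAC strategy gives the following *halting test*. Take $X$, $M$ and an integer vector $\theta$, so that $\Delta=1$. Simulate the strategy under $\theta$ for ten times its polynomial time bound.

- If $\theta$ is admissible, it halts with probability at least $0.9$, by Markov's inequality.
- If $F(\theta)$ contains two disjoint admissible faces, it halts with probability at most $0.2$, by Lemma 6.

The Gaussian digits that it reads can be simulated in polynomial time to total variation $0.01$. The test repeats the simulation and accepts if most runs halt. It accepts in the first case and rejects in the second, with exponentially small error.

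We also need the following consequence of list decoding for concatenated codes.

**Lemma 10** (Guruswami and Sudan [24]). *Fix a prime power $b$. There are polynomial-time maps $\mathrm{enc}:\{0,1\}^k\to[b]^n$, with $n$ polynomial in $k$, and a polynomial-time algorithm that, given a word in $[b]^n$, lists all $s$ for which $\mathrm{enc}(s)$ agrees with the word in at least $2n/b$ positions.*

**Theorem 11.** *There is a class satisfying (R1) that has no efficient $0.1$-PAC strategy, even for $\rho=0$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* We use $\pm1$ coordinates, which changes neither faces nor the difficulty of optimization. In Lemma 3, fix a constant $b$ so large that $4|A|\sqrt b\le2^{r/2}$, where $r=\sqrt b$. Let $\varphi$ be a Boolean formula with $k$ variables, and take $\mathrm{enc}$ and $n$ from Lemma 10.

Let $X_0$ consist of all $(y_1,\dots,y_n)$ in which every block $y_i$ lies in $A\cup\bigcup_jC_j$ and at most $n/2$ blocks lie outside $A$. Its cardinality is an explicit binomial sum, and
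$$|X_0|\le(2|A|)^n(b2^r)^{n/2}\le2^{(r-1)n}.$$
For an assignment $s$, define the subcube $Y_s=\prod_{i=1}^nC_{\mathrm{enc}(s)_i}$, which has dimension $rn$. Put
$$X_\varphi=X_0\cup\bigcup_{s\text{ satisfies }\varphi}Y_s .$$

We first show how to maximize $w=(w_1,\dots,w_n)$ over $X_\varphi$ in polynomial time. Over $X_0$, choose the best element of $A$ in each block, and then make the at most $\lfloor n/2\rfloor$ most profitable replacements.

Let $L_i$ be the set of $j$ for which $C_j$ contains a point better under $w_i$ than all of $A$. By Lemma 3, $|L_i|\le b/4$. There are two cases for an assignment $s$.

- *Case 1: $\mathrm{enc}(s)_i\in L_i$ for at most $n/2$ indices $i$.* In any point of $Y_s$, replace every other block by the best element of $A$. This gives a point of $X_0$ with no smaller value, so $Y_s$ can be ignored.
- *Case 2: $\mathrm{enc}(s)_i\in L_i$ for more than $n/2$ indices $i$.* Form $b/4$ words whose $i$th letters together cover $L_i$ for every $i$. One of them agrees with $\mathrm{enc}(s)$ in more than $2n/b$ positions.

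Decoding these $b/4$ words lists every $s$ in Case 2. We keep those that satisfy $\varphi$ and maximize over their subcubes. This completes the optimization.

Now let $M=2^{rn-1}$. Let $P$ consist of the first $M-|X_0|$ points of $\{\pm1\}^{bn}$ in lexicographic order. It is a union of at most $bn$ subcubes. Hence the action sets
$$X=(X_\varphi\times\{1\})\cup(P\times\{-1\})$$
form a class satisfying (R1).

If $\varphi$ is unsatisfiable, then $|X|=M$, so $\theta=0$ is admissible. If $s$ satisfies $\varphi$, then two opposite halves of the subcube $Y_s\times\{1\}$ are disjoint faces of cardinality $M$. The halting test at $\theta=0$ therefore decides satisfiability. ∎

### D. Identification Implies Counting

**Theorem 12.** *Fix a regular class and an integer $q\ge1$. Suppose that the class has an efficient $0.1$-PAC strategy for the tolerance $\rho=(2d)^{-q}$. Then there is an FPRAS for $|F(c)|$, given $X$ in the class and a rational vector $c$.*

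*Proof.* Scale $c$ to be integral, and write $f=|F(c)|$. Let $\varepsilon\in(0,1)$ be the required accuracy. Take $m=\max\{m_0,\lceil(\langle X\rangle/\varepsilon)^2\rceil\}$ and $p=m^2$, where the constants $k$ and $m_0$ are chosen below. With $Z$ and $z$ from Lemma 4 and a two-point simplex $S$, define
$$X'=X^p\times Z\times S,\qquad\theta'=(c,\dots,c,0,0).$$
The number of optimal actions is $f'=2|Z|f^p$.

The dimension $d'$ of $X'$ is $O_k(m^C)$, where $C$ is an integer that depends on the class but not on $k$. Choose $k=qC+1$. Also, $\ln|Z|=O_k(m\ln m)$. Thus, for $m_0$ large and $\rho=(2d')^{-q}$,
$$\exp(k!\,m^{-k})\le1+\rho,\qquad(2|Z|)^{1/p}\le1+\varepsilon. \tag{1}$$

We claim that if $z\le M\le zf^p$, then $F(\theta')$ contains two disjoint admissible faces. Start from $F(c)^p$ and repeatedly fix a nonconstant coordinate to its majority value. This gives a chain of faces ending in one point, each at least half as large as its predecessor. Some face $G$ in the chain therefore has $u=M/(z|G|)\in[1,2]$. By Lemma 4 and (1), some face $G'$ of $Z$ satisfies
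$$M\le|G||G'|\le(1+\rho)M .$$
Multiplying $G\times G'$ by either point of $S$ proves the claim.

Set $M_0=z$ and $M_{i+1}=\lfloor(1+\rho)M_i\rfloor+1$. Apply the halting test to $(X',M_i,\theta')$ for each of the $O(d'/\rho)$ values $M_i\le2^{d'}$. Since $z\le f'\le 2^{d'}$, one of these values makes $\theta'$ admissible.

With probability at least $3/4$, this value is accepted and every $M_i\le zf^p$ is rejected. The least accepted value $M^*$ then satisfies
$$f^p\le M^*\le2|Z|f^p .$$
By (1), $(M^*)^{1/p}\in[f,(1+\varepsilon)f]$. All steps take polynomial time. ∎

## V. The Count-and-Stop Strategy

### A. Sampling Rule

The strategy proceeds in rounds $r=1,2,\dots$. Put $\gamma_r=2^{-r}$ and $\delta_r=\delta/(20r^2)$. In round $r$, draw
$$n_r=\big\lceil16d\,\gamma_r^{-2}\big(d+\ln(1/\delta_r)\big)\big\rceil$$
fresh samples from every base arm. Let $\hat\theta_r$ be a rational vector within Euclidean distance $\gamma_r/(2\sqrt d)$ of their empirical means.

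A standard Gaussian vector in $\mathbb R^d$ has norm above $\sqrt d+\sqrt{2u}$ with probability at most $e^{-u}$. Hence the event
$$\mathcal E_r=\{\|\hat\theta_r-\theta\|_2\le\gamma_r/\sqrt d\}$$
has probability at least $1-\delta_r$. On this event,
$$|(\hat\theta_r-\theta)\cdot(x-x')|\le\gamma_r\qquad\text{for all }x,x'\in X. \tag{2}$$

### B. Stopping and Decoding Rules

From $\hat\theta_r$, the strategy either forms a *candidate set* $F_r\subseteq X$ or passes to the next round. Section VI gives constructions with the following properties, for some $\gamma^*\le1/3$ that the strategy need not know.

- **(C1)** On $\mathcal E_r$, any candidate set that is formed contains $F(\theta)$.
- **(C2)** On $\mathcal E_r$, if $\gamma_r\le\gamma^*$, a candidate set is formed and equals $F(\theta)$.

There are two versions of the remaining steps.

- **Listing version, for $\rho<1/d$.** Stop if $|F_r|\le(1+\rho)M$, and return $\mathrm{Peel}(F_r)$.
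- **Counting version, for $\rho\le1/(2d)$.** Put $\eta=1/(20d)$. Compute an estimate $\hat f_r$ that is within a factor $1+\eta$ of $|F_r|$ with probability at least $1-\delta_r$. Stop if $\hat f_r\le(1+\eta)(1+\rho)M$. Then draw $N=\lceil50(d+1)^2\ln(2/\delta)\rceil$ independent points of $F_r$, each within total variation $0.1/(d+1)$ of uniform. Apply $\mathrm{Peel}$ to them.

Returning a random candidate would require a count of relative accuracy about $\delta$. With $\mathrm{Peel}$, accuracy of order $1/d$ is enough at every confidence level.

## VI. Choosing the Candidate Set in the Stopping Rule

For the listing version, take
$$F_r=\Big\{x\in X:\hat\theta_r\cdot x\ge\max_{x'\in X}\hat\theta_r\cdot x'-\gamma_r\Big\}. \tag{3}$$
By (2), properties (C1) and (C2) hold with $\gamma^*=\Delta/3$.

For the counting version we need $F_r$ to be a face, whereas noise breaks all ties under $\hat\theta_r$. The following procedure restores them. Write $\hat\theta=\hat\theta_r$, $\gamma=\gamma_r$ and $\lambda=3(d+1)W\gamma$.

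1. Find $x_0\in F(\hat\theta)$ and set $V=\{x_0\}$.
2. Let $\Pi$ be the orthogonal projection onto $(V-x_0)^\perp$. Maximize each of the $2d$ vectors $\hat\theta\pm\lambda\Pi e_k$ over $X$. If a returned action $x$ lies outside $V$, replace $V$ by $\operatorname{aff}(V\cup\{x\})$ and repeat this step.
3. Put $c=\Pi\hat\theta$. Form the candidate set $F_r=F(c)$ if $\|\hat\theta-c\|_2\le\gamma/\sqrt d$ and $x_0$ maximizes each of the vectors $c\pm\lambda\Pi e_k$. Otherwise pass.

**Lemma 13.** *Under (R1) and (R2), this procedure takes polynomial time and satisfies (C1) and (C2) with $\gamma^*=\Delta/(8d^{3/2}W)$.*

*Proof.* The subspace $V$ grows at most $d$ times, which gives the time bound. Assume from now on that $\mathcal E_r$ holds.

*Property (C1).* If the tests in step 3 succeed, then
$$c\cdot(x_0-x)\ge\lambda\|\Pi(x-x_0)\|_\infty\qquad\text{for all }x\in X. \tag{4}$$
Since $c$ is constant on $V$, it follows that $F(c)=X\cap V$. By construction, this face has affine hull $V$.

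Let $x\in X\setminus F(c)$. Some inequality $a\cdot y\le\beta$ from (R2) is tight on $F(c)$ and strict at $x$. Then $a=\Pi a$, and integrality gives
$$1\le a\cdot(x_0-x)\le W\|\Pi(x-x_0)\|_\infty .$$
By (4), $c\cdot(x_0-x)\ge\lambda/W>2\gamma$. Since $\|\theta-c\|_2\le2\gamma/\sqrt d$, we obtain $\theta\cdot(x_0-x)>0$. Thus $x\notin F(\theta)$.

*Property (C2).* If $\gamma\le\gamma^*$, then $\gamma+\lambda\sqrt d<\Delta$. Replacing $\theta$ by any vector maximized in steps 1 and 2 changes the difference between two action values by at most $\gamma+\lambda\sqrt d$. Every returned action is therefore optimal, and $V\subseteq V^*:=\operatorname{aff}F(\theta)$ throughout.

Suppose that $V\ne V^*$. Choose $g\in V^*-x_0$ orthogonal to $V-x_0$, and an index $k$, with $\|g\|_\infty=|g_k|=1$. Let $\bar x$ be the average of an affine basis of $F(\theta)$. Each inequality from (R2) is either tight on $V^*$ or has slack at least $1/(d+1)$ at $\bar x$. Hence
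$$\bar x\pm\frac{g}{(d+1)W}\in V^*\cap\operatorname{conv}X=\operatorname{conv}F(\theta).$$
Since $\Pi g=g$, some $x\in F(\theta)$ satisfies $|e_k\cdot\Pi(x-x_0)|\ge1/((d+1)W)$. By (2), under one of $\hat\theta\pm\lambda\Pi e_k$ this action beats every point of $X\cap V$ by at least $3\gamma-\gamma>0$. So step 2 continues until $V=V^*$.

At that point $\Pi\theta=\theta$. Both $\hat\theta-c$ and $c-\theta$ are orthogonal projections of $\hat\theta-\theta$, so both have norm at most $\gamma/\sqrt d$. The vectors $c\pm\lambda\Pi e_k$ are constant on $F(\theta)$. By the same perturbation bound as above, their maximizers lie in $F(\theta)$. Hence step 3 succeeds, and $F(c)=X\cap V^*=F(\theta)$. ∎

## VII. Sample and Time Complexity Analysis

Let $\theta$ be admissible, and let $r^*$ be the first round with $\gamma_r\le\gamma^*$. By (C2), in either version, each round $r\ge r^*$ that is reached is the last with probability at least $1-2\delta_r\ge0.9$. Thus round $r^*+j$ is reached with probability at most $10^{-j}$. Its number of samples is $O((1+j)4^j)$ times that of round $r^*$.

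The strategy therefore halts almost surely, after $O(\ln(1/\gamma^*))$ rounds in expectation. Its total number of samples $\tau$ satisfies
$$\mathbb E_\theta[\tau]=O\Big(\frac{d^2}{(\gamma^*)^2}\Big(d+\ln\frac1\delta+\ln\ln\frac1{\gamma^*}\Big)\Big). \tag{5}$$

### A. Arbitrary Action Sets

**Theorem 14.** *For every $X\subseteq\{0,1\}^d$, $\rho<1/d$ and $\delta\in(0,1)$, the listing version is $\delta$-PAC. On admissible instances it makes $O(dM\ln(3/\Delta))$ oracle calls in expectation, and*
$$\mathbb E_\theta[\tau]=O\Big(\frac{d^2}{\Delta^2}\Big(d+\ln\frac1\delta+\ln\ln\frac3\Delta\Big)\Big).$$

*Proof.* With probability at least $1-\delta$, the event $\mathcal E_r$ holds in every round played. At stopping we then have $F(\theta)\subseteq F_r$. The fraction of suboptimal actions in $F_r$ is at most $\rho/(1+\rho)<1/(d+1)$. By Lemma 1 and (F1), the output is optimal. The sample bound is (5).

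To evaluate the stopping rule for the set (3), it suffices to list the best $\lfloor(1+\rho)M\rfloor+1$ actions under $\hat\theta_r$, or all actions if there are fewer. Lawler's procedure [25] lists the best $n$ points of a subset of $\{0,1\}^d$ using $O(dn)$ optimizations with some coordinates fixed. Each of these is one oracle call with large weights on the fixed coordinates. ∎

In particular, the hard instances of Theorems 8 and 11 need only $O(d^3)$ samples at constant confidence. Their difficulty is computational.

### B. Identification in Polynomial Time

**Theorem 15.** *For every regular class and every integer $q\ge1$, the following statements are equivalent.*

1. *There is an efficient strategy that, given $\delta$, is $\delta$-PAC for the tolerance $\rho=1/(2d)$.*
2. *There is an efficient $0.1$-PAC strategy for the tolerance $\rho=(2d)^{-q}$.*
3. *There is an FPRAS for $|F(c)|$, given $X$ and a rational vector $c$.*

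**Remark 16.**

- Statement 1 includes the case of exactly known $M$. Its derivation from statement 3 does not use (R3).
- Statement 3 holds for paths in acyclic graphs, by dynamic programming. It holds for bipartite perfect matchings by [12], since the optimal ones are the perfect matchings of the subgraph of tight edges. It holds for matroid bases by [13], since the optimal bases form a direct sum of minors.
- For down-sets, statement 2 would give an FPRAS for #BIS [14]. For perfect matchings in general graphs, it would give an FPRAS for their number.

*Proof of Theorem 15.* Statement 1 clearly implies statement 2, and statement 2 implies statement 3 by Theorem 12. Assume statement 3, and run the counting version with the candidate sets of Lemma 13.

The FPRAS provides $\hat f_r$. It also provides nearly uniform points of $F_r$, by the method of [11]. Fix the coordinates one at a time, with probabilities proportional to the estimated numbers of completions. By (F2), each set of completions is empty or a face, and (R1) decides which. Relative errors and failure probabilities at most a small constant times $d^{-2}$ give the required total variation.

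Round $r$ thus takes expected time $4^r$ times a polynomial in $r$, $\langle X\rangle$, $\ln(1/\delta)$ and $\ln(2+\|\theta\|_\infty)$. The argument leading to (5) shows that the strategy is efficient.

Except with probability $\sum_r2\delta_r\le\delta/2$, the event $\mathcal E_r$ holds and the count is accurate in every round played. At stopping we then have $F(\theta)\subseteq F_r$ and
$$|F_r|\le(1+\eta)^2(1+\rho)M\le\Big(1+\frac2{3d}\Big)M .$$
Each point drawn is therefore suboptimal with probability at most
$$\frac2{3d+2}+\frac{0.1}{d+1}\le\frac{0.9}{d+1}.$$
By Hoeffding's inequality, at least $N/(d+1)$ of the points are suboptimal with probability at most $\exp(-0.02N/(d+1)^2)\le\delta/2$. Otherwise the output is optimal, by Lemma 1 and (F1). ∎

The logarithmic dependence on $1/\delta$ relies on the ties being exact. To see this, consider the *top-$M$ problem*. Here every $\theta$ is allowed, and an action is correct if fewer than $M$ actions are strictly better. A strategy may halt with an incorrect action with probability at most $\delta$. The gap is the difference between the best and the $(M+1)$th best value, capped at $1$, and is $1$ if $|X|\le M$. On instances with exactly $M$ optima, the correct actions and the gap are the same as before.

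**Proposition 17.** *An efficient strategy for the top-$M$ problem gives a randomized polynomial-time algorithm that computes $|F(c)|$ exactly. In particular, for bipartite perfect matchings the top-$M$ problem is #P-hard.*

*Proof.* Scale $c$ to be integral, let $f=|F(c)|$, and take $\theta=c$ and $\delta=2^{-d}/5$. If $M\ge f$, the gap is $1$ and the strategy halts in expected polynomial time.

Suppose that $M<f$. An action outside $F(c)$ is incorrect at $c$. An action $x\in F(c)$ is incorrect at $c-\eta(2x-\mathbf 1)$ for every $\eta>0$, since the other $f-1$ elements of $F(c)$ beat it. By the continuity argument of Lemma 6, the strategy halts under $c$ with probability at most $2^d\delta=1/5$.

The halting test therefore decides whether $M\ge f$, and binary search finds $f$. Counting bipartite perfect matchings is #P-hard [26]. ∎

## VIII. Conclusion

Knowing the number of optimal actions, even approximately, makes exact identification possible with polynomially many samples in every combinatorial bandit. Efficient optimization is not enough to use this knowledge in polynomial time. For regular classes and inverse-polynomial tolerance, the necessary and sufficient additional resource is approximate counting.

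Two questions remain. For exactly known $M$, we showed that counting is sufficient and that optimization is not, but we do not know whether counting is necessary for every regular class. Our sample bounds also depend on the instance only through $\Delta$, and it is open whether instance-optimal bounds can be attained efficiently with many optima.

## Appendix A: Proof of Lemma 3

Let $u_1,\dots,u_b\in\{\pm1\}^b$ be the rows of a Hadamard matrix, and let $r=\sqrt b$. Let $S_1,\dots,S_b$ be the cyclic intervals of length $r$ in $[b]$. Let $C_j$ consist of the strings that agree with $u_j$ outside $S_j$.

Let $A$ consist of all strings obtained by cutting $[b]$ into at most $72$ intervals and copying some $\pm u_j$ on each. A piece is specified by its right endpoint and a signed row, so $|A|\le(2b^2)^{72}$.

We first show that $\operatorname{conv}A$ contains
$$B=\{v:\|v\|_\infty\le1,\ \|v\|_2\le6\}.$$
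Given $v\in B$, cut $[b]$ greedily into maximal intervals on which $v$ has Euclidean norm at most $1$. Two consecutive intervals have total squared norm above $1$, so there are at most $72$ intervals.

For such an interval $I$, let $v_I$ be $v$ with the other coordinates set to zero, and write $v_I=\sum_j\alpha_ju_j$. Then $\|\alpha\|_1\le\sqrt b\,\|\alpha\|_2=\|v_I\|_2\le1$, so $v_I$ is the mean of a random signed row. Choosing such a row for each interval gives a random element of $A$ with mean $v$.

Now fix $w$. The dual of a maximum of two norms is the infimal convolution of their duals. Hence there is a decomposition $w=w'+w''$ with
$$\max_{y\in A}w\cdot y\ge\max_{v\in B}w\cdot v=\|w'\|_1+6\|w''\|_2 .$$
On the other hand, every $y\in C_j$ satisfies
$$w\cdot y\le\|w'\|_1+h_j,\qquad h_j=|w''\cdot u_j|+2\sum_{i\in S_j}|w''_i| .$$

Orthogonality gives $\sum_j(w''\cdot u_j)^2=b\|w''\|_2^2$. Each coordinate lies in $r$ of the sets $S_j$, so Cauchy–Schwarz gives
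$$\sum_j\Big(\sum_{i\in S_j}|w''_i|\Big)^2\le r^2\|w''\|_2^2=b\|w''\|_2^2 .$$
By the triangle inequality, $\sum_jh_j^2\le9b\|w''\|_2^2$. At most $b/4$ indices can therefore have $h_j>6\|w''\|_2$. ∎

## Appendix B: Proof of Lemma 4

Put $g_0=\ln2$, and for $j\in[k]$ put
$$g_j=\Big|\sum_{i=0}^j(-1)^i\binom ji\ln(m+i)\Big| .$$
Then $g_j=\ln(P_j/Q_j)$, where $P_j$ and $Q_j$ are each a product of $2^{j-1}$ integers in $[m,m+k]$. By the mean value theorem for finite differences, $g_j=(j-1)!/\xi_j^{\,j}$ for some $\xi_j\in[m,m+j]$. For large $m$ it follows that $g_{j-1}/g_j\le2m$ for all $j\in[k]$, and that $g_k\le k!\,m^{-k}$.

Expand $\ln u\in[0,g_0]$ greedily in $g_1,\dots,g_k$, rounding the last digit up. This gives integers $a_j\in[0,2m]$ with
$$\ln u\le\sum_{j=1}^ka_jg_j\le\ln u+g_k .$$

Divide the factors of $Z$ so that, for each $j$, there are $2m$ groups of $2^{j-1}$ simplices. By (F3), the product over such a group has a face of cardinality $P_j$ and a face of cardinality $Q_j$. Use the former in $a_j$ groups and the latter in the others. The resulting face of $Z$ has cardinality $z\exp(\sum_ja_jg_j)$, where $z=\prod_jQ_j^{2m}$. ∎
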